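\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,natbib}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\mR}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\wh}{\widehat}
\newcommand{\calI}{\mathcal{I}}
\newcommand{\calF}{\mathcal{F}}
\newcommand{\calG}{\mathcal{G}}
\newcommand{\calR}{\mathcal{R}}
\DeclareMathOperator{\sgn}{sgn}

\begin{document}

\title{\bf Optimal Model Selection from the Ranks of Validation Losses}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\noindent{\bf Abstract:}
Ranking the validation losses is a natural way to choose among $M$ models when the data are heavy-tailed, but the accuracy of the chosen model has been unknown. For regression with independent noise, we prove that the rank-sum statistic of \citet{cai} yields an oracle inequality with the optimal remainder $1/N$, where $N=n/\log M$. The rule has no tuning parameter and the constants are absolute. The design and the candidates are arbitrary, and after differencing so is the noise distribution. The result extends to $V$-fold cross-validation without stability conditions, and to infinite model classes. We then find the minimax rate over all rules that see only the order of the losses within batches of $b$ validation points. When the truth is a candidate, the squared error is of order $N^{-1/2}$ for $b=1$, which covers win rates and mean ranks. It is of order $N^{-1}+N^{-3/4}b^{-1/2}$ for every $b\ge2$. We also determine the rate at every level of misspecification.

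\vspace{9pt}\noindent{\it Key words and phrases:} Cross-validation; Heavy-tailed data; Minimax rate; Oracle inequality; Rank-sum statistic.

\section{Introduction}

Cross-validation selects a model by comparing average losses on held-out data. When the noise is light-tailed and the $M$ candidates are bounded, the squared error of the selected model is at most a constant times that of the best candidate, plus a term of order $\log M/n$. This remainder cannot be improved \citep{wegkamp,tsybakov}. With heavy tails the average loss may have no expectation, and the guarantee is lost.

Several lines of work recover part of it. Median-of-means methods attain fast rates under a finite variance, together with norm equivalence or boundedness conditions \citep{lm,mvz}. With lower moments, and noise that may depend on the covariates, the rates are slower \citep{sun,bm,tajdini}. Independent noise without moments can be handled in linear models under conditions on the design \citep{wang,dorsi}. For general models, \citet{baraud} and \citet{bbs} need no moments, but their procedures take the noise density, or a model for it, as an input.

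\citet{cai} proposed a different route. Building on the model confidence sets of \citet{lei}, the method compares the loss of one model at each validation point with the loss of another model at \emph{every} validation point, through a Mann--Whitney rank-sum. The theory in that paper concerns coverage, under sample splitting, of a model that wins all its population comparisons. Such a model need not exist, since the Mann--Whitney relation is not transitive. The theory also does not say whether a winner is close to the regression function. The $V$-fold procedure and guarantees in specific high dimensional problems were left open. Finally, the simulations there favor the rank-sum over comparing two losses at the \emph{same} point. This calls for an explanation, because paired comparisons are usually the more informative ones.

In this paper, we address these questions for regression with independent noise. An exact identity shows that the rank-sum compares squared errors, on a scale set by the noise itself. From it we derive an oracle inequality with remainder $\log M/n$ and absolute constants. To our knowledge, no earlier method has such a guarantee without a moment condition, a noise model, a scale parameter or a restriction on the candidates. We prove versions for $V$-fold cross-validation with arbitrary training algorithms, and for infinite classes.

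Our second main result measures the value of comparing losses across points. Suppose losses can be compared only within batches of $b$ points, as when each laboratory or rater reports on its own unknown increasing scale. The case $b=1$ contains the sign and mean rank procedures that are standard in benchmarking \citep{demsar}, and $b=n$ contains the rank-sum. We determine the minimax rate for every $b$. No rule with $b=1$ attains the fast rate, or even a constant-factor oracle inequality with a vanishing remainder. Batches of two already give such an inequality. Ranks are as good as the raw data exactly when $b$ is at least of order $\sqrt{n/\log M}$.

The loss of information caused by rankings is studied in voting theory under the name of distortion \citep{pr}, and \citet{corani} observe that mean ranks can prefer a wrong forecaster. \citet{zhong} proves a different separation, between numerical losses evaluated on shared and on independent inputs. Our upper bounds follow the scheme of $\rho$-estimation \citep{bbs}, in which the mean and the variance of a bounded antisymmetric comparison are controlled by one distance. The use of a small H\'ajek projection to obtain fast rates is due to \citet{clv}.

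\section{Methodology}

\subsection{Preliminary}

Let $(X_i,Y_i)$, $i=1,\dots,n$, be independent copies of $(X,Y)$, where
\[
Y=f(X)+\eps,\qquad \eps\text{ is independent of }X .
\]
The candidates $f_1,\dots,f_M$, $M\ge2$, are fitted on other data and are treated as fixed. The law of $X$ and the measurable functions $f,f_1,\dots,f_M$ are arbitrary. The losses are $L_{mi}=|Y_i-f_m(X_i)|$. The squared loss and the Huber loss give the same ranks.

Write $Q(t)=\P(|\eps|<t)$. We work under the condition
\begin{equation}\label{P}
\eps\text{ is symmetric, and }\ \P(|\eps-x|<t)\le 4Q(t)\ \text{ for all }x\in\mR,\ t>0. \tag{P}
\end{equation}
Every symmetric unimodal law satisfies (\ref{P}).

\begin{remark}\label{rem:diff}
Differencing enforces (\ref{P}) for \emph{every} noise law. Group the observations in disjoint pairs. Use $(X,X')$ as the covariate, $Y-Y'$ as the response, and $f_m(X)-f_m(X')$ as the candidates. The new noise $\eps-\eps'$ satisfies (\ref{P}) by Lemma \ref{lem:Q}. Errors are then measured up to an additive constant, which is not identifiable in any case. Thus all results under (\ref{P}) cover skewed, multimodal and discrete noise.
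\end{remark}

We measure the error of a function $g$ by
\[
D(g)=\E\,Q\big(|g(X)-f(X)|\big)^2 .
\]
This is a mean squared error in units of noise quantiles. For Gaussian, Cauchy or any other Student noise, $D(g)\asymp\E\min\{(g-f)^2(X),1\}$. Under (\ref{P}) alone, Lemma \ref{lem:Q} gives, for all $t$ with $Q(t)>0$,
\begin{equation}\label{trunc}
\E\min\{(g-f)^2(X),t^2\}\le 64\,t^2D(g)/Q(t)^2 .
\end{equation}
Some truncation is unavoidable, since a candidate may be arbitrarily wrong on a set that the sample misses.

Throughout, $0<\alpha\le1/2$ and $N=n/\log(M/\alpha)$. The letters $c,C$ denote positive constants that may change between occurrences. They are absolute unless stated otherwise.

\subsection{What the rank-sum measures}

Let $\eps'$ be an independent copy of $\eps$. For prediction errors $a$ and $a'$, the expected outcomes of a comparison across points and at the same point are
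\[
K(a,a')=\E\sgn(|\eps'+a'|-|\eps+a|),\qquad K_0(a,a')=\E\sgn(|\eps+a'|-|\eps+a|),
\]
with $\sgn0=0$. Let $\chi(x,t)$ equal $1$, $1/2$ or $0$ according as $|x|<|t|$, $|x|=|t|$ or $|x|>|t|$.

\begin{theorem}\label{thm:id}
For every symmetric noise law,
\begin{align}
K(a,a')&=\sgn(a'^2-a^2)\,\E\big\{\chi(\eps'-\eps,\,a'-a)\,\chi(\eps'+\eps,\,a'+a)\big\},\label{id}\\
K_0(a,a')&=\sgn(a'^2-a^2)\,\E\,\chi(2\eps,\,a'+a).\label{id0}
\end{align}
Under (\ref{P}), it follows that
\begin{equation}\label{drift}
K(a,a')\ge cQ(|a'|)^2-CQ(|a|)^2,\qquad K_0(a,a')\ge cQ(|a'|)-CQ(|a|).
\end{equation}
\end{theorem}

Apart from ties, the expectation in (\ref{id}) is the probability that $(\eps,\eps')$ falls in a rectangle of area $2|a'^2-a^2|$. If the noise has a continuous density $p$ and the errors are small, then
\[
K(a,a')\approx2p(0)^2(a'^2-a^2),\qquad K_0(a,a')\approx p(0)\sgn(a'-a)(a'+a).
\]
So the rank-sum compares mean squared errors even when the noise has no mean. The same-point comparison responds to the first power of the errors, and it gives too little weight to rare large ones.

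\subsection{The maximin rank-sum algorithm}

Partition the validation points into batches $\calI_1,\dots,\calI_{n/b}$ of size $b\ge2$. When all losses are comparable, take $b=n$.

\begin{itemize}
\item[1.] For each pair $m,j$, compute the margin of model $m$ over model $j$,
\[
\wh U_{mj}=\frac1{n(b-1)}\sum_{v=1}^{n/b}\ \sum_{k,l\in\calI_v,\ k\ne l}\sgn(L_{jl}-L_{mk}).
\]
\item[2.] Select any $\wh m$ that maximizes $\min_{j\ne m}\wh U_{mj}$.
\item[3.] If a set of models is wanted, report $\wh{\mathcal M}(t)=\{m:\min_{j\ne m}\wh U_{mj}\ge-t\}$ for a threshold $t\ge0$.
\end{itemize}

The matrix $\wh U$ is antisymmetric. It is a stratified rank-sum in the sense of \citet{ve}, computed on two dependent samples. For $b=n$, the criterion in step 2 is the test statistic of \citet{cai}, up to scaling and the terms $k=l$. Those terms change each margin by at most $2/n$, so Theorem \ref{thm:oracle} holds with or without them.

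\subsection{Consistency analysis}

\begin{theorem}\label{thm:oracle}
Assume (\ref{P}), and let $\psi=N^{-1}+(Nb)^{-2/3}$. With probability at least $1-\alpha$,
\begin{align}
\wh U_{mj}&\ge cD(f_j)-C\{D(f_m)+\psi\}\quad\text{for all }m,j,\label{key}\\
D(f_{\wh m})&\le C\big\{\min_mD(f_m)+\psi\big\}.\label{oracle}
\end{align}
Suppose in addition that $|f_m-f|\le\delta$ for all $m$. Suppose also that the noise has a density $p$ with $p_0^2\le p^2\le(1+\eta)p_0^2$ on $[-\delta,\delta]$, where $p_0>0$ and $0<\eta\le1/2$. Then on the same event, in the $L^2$ norm of the design,
\begin{equation}\label{sharp}
\|f_{\wh m}-f\|^2\le(1+12\eta)\min_m\|f_m-f\|^2+\frac{C\psi}{\eta p_0^2}.
\end{equation}
\end{theorem}

If $b\ge\sqrt N$, and in particular if $b=n$, then $\psi\le2\log(M/\alpha)/n$. This is the remainder that least squares validation has under light tails. By (\ref{trunc}), one selected model controls the truncated squared error at all scales at once. By (\ref{sharp}), the leading constant approaches one as the candidates approach $f$, if the density is continuous and positive at zero. No model is assumed to win all its comparisons.

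Inequality (\ref{key}) also describes the set $\wh{\mathcal M}(t)$. It contains every model with $C\{D(f_m)+\psi\}\le t$. By antisymmetry, each of its members satisfies $D(f_m)\le C\{\min_jD(f_j)+\psi+t\}$.

We next consider $V$-fold cross-validation, with folds $\calI_1,\dots,\calI_V$ of size $n/V\ge2$. Let $\wh f^{(v)}_m$ be fitted by any algorithm on the data outside $\calI_v$. Put $L_{mi}=|Y_i-\wh f_m^{(v)}(X_i)|$ for $i\in\calI_v$, and $\bar D_m=V^{-1}\sum_vD(\wh f_m^{(v)})$.

\begin{theorem}\label{thm:vfold}
In each of the following cases, (\ref{key}) and (\ref{oracle}) hold with probability at least $1-\alpha$, with $\bar D_m$ in place of $D(f_m)$.
\begin{itemize}
\item[(i)] The noise satisfies (\ref{P}), the folds serve as batches, and $\psi=V\log(MV/\alpha)/n$.
\item[(ii)] The noise has a symmetric unimodal density, $\wh U_{mj}$ is replaced by the pooled statistic $n^{-2}\sum_{k,l=1}^n\sgn(L_{jl}-L_{mk})$, and $\psi=V\log(n)\log(nM/\alpha)/n$.
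\end{itemize}
\end{theorem}

Case (ii) is the $V$-fold statistic of \citet{cai}. It compares pairs of losses in which each fit was trained on the other's validation point, and still no stability condition is needed.

For example, consider subset selection with $M$ and $V$ fixed. Suppose that the true submodel has $\bar D_m=O_P(1/n)$, and that $\bar D_m$ stays away from zero for each submodel that omits a true variable. Take $\alpha=1/n$ and $\log^2n/n\ll t\ll1$. Then the smallest submodel in $\wh{\mathcal M}(t)$ is the true one with probability tending to one.

\section{Minimax Theory for Ordinal Model Selection}

An \emph{ordinal rule with batch size $b$} is any selection rule, possibly randomized, that depends on the data only through
\[
\sgn(L_{jl}-L_{mk}),\qquad 1\le m,j\le M,\quad k,l\text{ in the same batch},
\]
including $k=l$. It does not see the covariates or the numerical predictions. These are the rules based on the losses that are unaffected by a separate strictly increasing transformation in each batch. For $b=1$ they include win rates, mean ranks, Bradley--Terry scores, and every other voting rule with the validation points as voters.

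Fix the noise law and take $\alpha=1/4$. Let $\calR_b(\rho)$ be the infimum of those $t$ for which some ordinal rule satisfies $\P\{D(f_{\wh m})>t\}\le1/4$ for all designs, regression functions and candidates with $\min_mD(f_m)\le\rho$.

The optimal rule combines both kinds of comparison. Define
\[
\wh S_{mj}=\frac1n\sum_{i=1}^n\sgn(L_{ji}-L_{mi}),\qquad
\wh W_{mj}=\wh U_{mj}+\lambda\,\sgn(\wh S_{mj})\sqrt{\frac{|\wh S_{mj}|}{Nb}},
\]
where $\lambda$ is a sufficiently large absolute constant. For $b=1$, put $\wh W=\wh S$.

\begin{theorem}\label{thm:minimax}
Let $0\le\rho\le1/2$, $N\ge1$, $r=\rho+1/N$, and
\[
\Psi_b=\begin{cases}\sqrt r,& b=1,\\[4pt] r+\dfrac{r^{1/4}}{\sqrt{Nb}},& b\ge2.\end{cases}
\]
\begin{itemize}
\item[(i)] Assume (\ref{P}) and $\min_mD(f_m)\le\rho$. For every $\alpha\le1/2$, any maximizer $\wh m$ of $\min_{j\ne m}\wh W_{mj}$ satisfies $D(f_{\wh m})\le C\Psi_b$ with probability at least $1-\alpha$.
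\item[(ii)] Let $\alpha=1/4$. Suppose the noise has a positive symmetric unimodal density $p$, and $\log p$ has bounded first and second derivatives. Then $\calR_b(\rho)\asymp\Psi_b$, with constants depending only on $p$. If rules may use the full data, the corresponding minimax rate is $r$.
\end{itemize}
\end{theorem}

The rule in (i) uses neither $\rho$ nor the noise law. Part (ii) covers every Student law, including the Cauchy. Its lower bounds hold even if the noise law, the design law and the candidate functions are known. The theorem has three consequences.

First, same-point comparisons lose a square root, however they are aggregated. Even with unlimited data, they can return a model with error of order $\sqrt\rho$ when one with error $\rho$ is available. The upper bound for $b=1$ is a regression analog of the minimum distance method of \citet{dl}.

Second, when the truth is a candidate and $b\ge2$, the rate is $N^{-1}+N^{-3/4}b^{-1/2}$. Passing from $b=1$ to $b=2$ raises the exponent from $1/2$ to $3/4$. The full-data rate is reached if and only if $b\gtrsim\sqrt N$.

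Third, the remainder $\psi$ in Theorem \ref{thm:oracle} is optimal for every $b\ge2$. Suppose an ordinal rule always satisfies $D(f_{\wh m})\le C_1\min_mD(f_m)+\psi'$ with probability at least $3/4$. Then $C_1\rho+\psi'\ge c\Psi_b$ for every $\rho$. Taking $\rho=0$, and then $\rho$ a small multiple of $(Nb)^{-2/3}$, gives $\psi'\gtrsim\psi$. For $b=1$, a small constant $\rho$ shows that $\psi'$ cannot tend to zero.

The rates can be understood as follows. Each point casts a vote between two models, and the vote should be weighted by the gap between their predictions. An ordinal rule can measure this gap only by counting the other losses of the batch that fall between the two losses. In the lower bound, a few informative gaps are hidden among many short ones that produce similar counts.

\section{Application to High Dimensional Regression}

The rank-sum also gives an estimator over an infinite class $\calF$. Let $\Gamma(n)$ be the largest number of vectors $(\sgn\{y_i-g(x_i)\})_{i\le n}$, $g\in\calF$, over all sets of $n$ points. We assume the usual measurability conditions of Vapnik--Chervonenkis theory.

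On a training sample of size $n$, keep one member of $\calF$ for each sign vector that occurs. Select $\wh f$ among them by the maximin rank-sum algorithm, on an independent sample of size $n$ with $b=n$.

\begin{theorem}\label{thm:class}
Under (\ref{P}), with probability at least $1-2\alpha$,
\[
D(\wh f)\le C\Big\{\inf_{g\in\calF}D(g)+\frac{\log\{\Gamma(2n)/\alpha\}}n\Big\}.
\]
\end{theorem}

For $s$-sparse linear functions on $\mR^d$, counting the faces of a hyperplane arrangement gives $\Gamma(n)\le\binom ds(2n+1)^s$. The remainder is then of order $s\log(nd)/n$. For trace regression with $d\times d$ matrices of rank at most $k$, the sign pattern bound of \citet{warren} gives a remainder of order $kd\log(n)/n$. Differencing preserves both classes, so these bounds hold for every noise law and every design.

Heavy-tailed covariates can even help. Suppose that the noise and the coordinates of $X$ are independent standard Cauchy variables, a setting simulated by \citet{cai}, and that $f(x)=x^\top\beta^*$ is $s$-sparse. Then $X^\top(\beta-\beta^*)$ is Cauchy with scale $\|\beta-\beta^*\|_1$, so $D\asymp\min\{\|\beta-\beta^*\|_1,1\}$. Hence $\|\wh\beta-\beta^*\|_1=O_P\{s\log(nd)/n\}$ whenever this bound tends to zero.

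\section{Discussion}

We have shown that the rank-sum of validation losses selects a model at the optimal rate without moment conditions, and that comparing losses across points is necessary for an ordinal rule to do so. Theorem \ref{thm:minimax} gives the exact order of what each batch size contributes.

The results have some limits. Independence of the noise and the covariates is used in (\ref{id}), and heteroscedastic noise needs a different argument. The constants are not optimized. Theorem \ref{thm:vfold} describes the set $\wh{\mathcal M}(t)$ for every threshold, but it does not show that a bootstrap threshold has its nominal level. The lower bounds concern smooth noise, and densities with jumps can allow faster rates. Finally, the estimator of Section 4 enumerates sign vectors. We do not know whether its guarantee can be achieved efficiently.

\appendix

\section{Proofs}

Write $\Delta_m=f-f_m$, $D_m=D(f_m)$ and $A_m=\E Q(|\Delta_m(X)|)$, so that $D_m\le A_m\le\sqrt{D_m}$. Let $Z=(X,\eps)$, and let $Z'=(X',\eps')$ be an independent copy.

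\subsection{Technical Lemmas}

\begin{lemma}\label{lem:Q}
For any law of $\eps$, the difference $\eps-\eps'$ satisfies (\ref{P}). If $\eps$ satisfies (\ref{P}), then
\begin{equation}\label{cover}
\P(|\eps-x|\le s)\le4(1+s/t)\,Q(t)\qquad(x\in\mR,\ s\ge0,\ t>0).
\end{equation}
In particular, $Q(s)\ge Q(t)\min(s/t,1)/8$.
\end{lemma}

\begin{proof}
The first claim is a standard concentration function estimate; see \citet{ay} for related bounds. Let $q_k=\P\{kt\le\eps<(k+1)t\}$. Then $\P(|\eps-\eps'|<t)\ge\sum_kq_k^2$. On the event $|\eps-\eps'-x|<t$, the difference of the two cell indices takes one of at most four values $i$. Each has probability $\sum_kq_kq_{k+i}\le\sum_kq_k^2$.

For (\ref{cover}), cover $[x-s,x+s]$ by $\lfloor s/t\rfloor+1$ open intervals of length $2t$. Exchanging $s$ and $t$ gives $Q(t)\le8(t/s)Q(s)$ for $0<s\le t$.
\end{proof}

\begin{lemma}\label{lem:bern}
Let $h$ be a symmetric kernel with $|h|\le1$. Put $\sigma_1^2=\mathrm{Var}\,\E\{h(Z,Z')\mid Z\}$ and $\sigma^2=\E h^2$. For $x>0$, with probability at least $1-4e^{-x}$,
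\[
\Big|\frac1{n(b-1)}\sum_v\sum_{k\ne l\in\calI_v}h(Z_k,Z_l)-\E h\Big|\le C\Big(\sigma_1\sqrt{\frac xn}+\sigma\sqrt{\frac x{nb}}+\frac xn\Big).
\]
\end{lemma}

\begin{proof}
Let $h(z,z')=\E h+h_1(z)+h_1(z')+h_2(z,z')$ be the Hoeffding decomposition, so that $|h_2|\le4$ and $\E h_2^2\le\sigma^2$. The centered statistic equals
\[
\frac2n\sum_{i=1}^nh_1(Z_i)+\frac2n\sum_{v=1}^{n/b}B_v,\qquad B_v=\frac1{b-1}\sum_{k\in\calI_v}\ \sum_{l\in\calI_v,\ l<k}h_2(Z_k,Z_l).
\]
Bernstein's inequality handles the first sum.

For martingale differences $y_k$ and $q\ge2$, we have $\|\sum_ky_k\|_q^2\le(q-1)\sum_k\|y_k\|_q^2$ \citep{rio}. The outer sum in $B_v$ is a martingale in $k$. Each inner sum is a martingale in $l$, once $Z_k$ is included in the filtration. Two applications give $\|B_v\|_q\le q\|h_2\|_q$. Hence, for integers $q\ge2$,
\[
\E|B_v|^q\le q^q4^{q-2}\sigma^2\le q!\,e^2\sigma^2(4e)^{q-2}.
\]
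The $B_v$ are independent and centered. The moment form of Bernstein's inequality gives $|\sum_vB_v|\le C(\sigma\sqrt{xn/b}+x)$ with probability at least $1-2e^{-x}$.
\end{proof}

\begin{lemma}\label{lem:dev}
Under (\ref{P}), with probability at least $1-\alpha$, for all $m,j$ we have $|\wh S_{mj}-\E\wh S_{mj}|\le C/\sqrt N$ and, if $b\ge2$,
\begin{equation}\label{dev}
|\wh U_{mj}-\E\wh U_{mj}|\le C\Big(\sqrt{\frac{D_m+D_j}N}+\sqrt{\frac{A_m+A_j}{Nb}}+\frac1N\Big).
\end{equation}
\end{lemma}

\begin{proof}
Define
\[
g(Z,Z')=\sgn\big(|\eps'+\Delta_j(X')|-|\eps+\Delta_m(X)|\big)-\sgn(|\eps'|-|\eps|).
\]
The subtracted term is antisymmetric, so the symmetrized kernel of $\wh U_{mj}$ is $h=\{g(Z,Z')+g(Z',Z)\}/2$. This cancellation uses the fact that both models are evaluated on the same points.

Let $t=\max\{|\Delta_m(X)|,|\Delta_j(X')|\}$. If $g(Z,Z')\ne0$, then $t>0$ and $\big||\eps'|-|\eps|\big|\le2t$. Given $X$, $X'$ and either one of $\eps,\eps'$, this event has probability at most $24Q(t)$ by (\ref{cover}). Therefore
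\[
\E(|h|\mid Z)\le C\{Q(|\Delta_m(X)|)+Q(|\Delta_j(X)|)+A_m+A_j\}.
\]
It follows that $\sigma_1^2\le C(D_m+D_j)$ and $\sigma^2\le\E|h|\le C(A_m+A_j)$. Apply Lemma \ref{lem:bern} to $\wh U_{mj}$ and Hoeffding's inequality to $\wh S_{mj}$, with $x=\log(6M^2/\alpha)$, and take a union bound.
\end{proof}

\begin{lemma}\label{lem:maximin}
Let $W$ be an antisymmetric matrix, and let $\wh m$ maximize $\min_{j\ne m}W_{mj}$. Suppose that $W_{m^*j}\ge x_j-t$ for all $j\ne m^*$, where $x_j\ge0$. Then $\wh m=m^*$ or $x_{\wh m}\le2t$.
\end{lemma}

\begin{proof}
If $\wh m\ne m^*$, then $t-x_{\wh m}\ge W_{\wh mm^*}\ge\min_{j\ne\wh m}W_{\wh mj}\ge\min_{j\ne m^*}W_{m^*j}\ge-t$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:id}}

Since $\sgn(|y|-|x|)=\sgn(y-x)\sgn(y+x)$,
\[
K(a,a')=\E\big[\sgn\{(\eps'-\eps)+(a'-a)\}\,\sgn\{(\eps'+\eps)+(a'+a)\}\big].
\]
The maps $(\eps,\eps')\mapsto(\eps',\eps)$ and $(\eps,\eps')\mapsto(-\eps',-\eps)$ preserve the joint law. The first negates $\eps'-\eps$ and fixes $\eps'+\eps$, and the second does the reverse. We may therefore average the two factors over independent sign changes. The identity $\{\sgn(t+x)+\sgn(t-x)\}/2=\sgn(t)\chi(x,t)$ then gives (\ref{id}). Likewise, $K_0(a,a')=\sgn(a'-a)\,\E\sgn(2\eps+a'+a)$ gives (\ref{id0}).

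We turn to (\ref{drift}), which is trivial if $a=a'=0$. Suppose that $|a'|\ge2|a|$ and $a'\ne0$. Then $|a'\pm a|\ge|a'|/2$, so $K\ge Q(|a'|/4)^2$ and $K_0\ge Q(|a'|/4)$. By Lemma \ref{lem:Q}, $Q(|a'|/4)\ge Q(|a'|)/32$.

Suppose instead that $|a'|<2|a|$. Then $Q(|a'|)\le12Q(|a|)$ by (\ref{cover}), so it suffices to show $K\ge-CQ(|a|)^2$ and $K_0\ge-CQ(|a|)$. Both quantities are nonnegative unless $|a'|<|a|$. The integrand in (\ref{id}) vanishes unless
\begin{equation}\label{box}
\max(|\eps|,|\eps'|)=\tfrac12(|\eps'-\eps|+|\eps'+\eps|)\le\max(|a|,|a'|).
\end{equation}
Hence $K\ge-\P(|\eps|\le|a|)^2$, and similarly $K_0\ge-\P(|\eps|\le|a|)$. Finally, $\P(|\eps|\le|a|)\le8Q(|a|)$. \qed

\subsection{Proof of Theorem \ref{thm:oracle}}

By (\ref{drift}), $\E\wh U_{mj}=\E K(\Delta_m(X),\Delta_j(X'))\ge cD_j-CD_m$. Work on the event of Lemma \ref{lem:dev}. Since $A_m+A_j\le2\sqrt{D_m+D_j}$, Young's inequality gives, for every $0<\kappa\le1$,
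\begin{equation}\label{young}
|\wh U_{mj}-\E\wh U_{mj}|\le\kappa(D_m+D_j)+C\psi/\kappa .
\end{equation}
A small absolute $\kappa$ proves (\ref{key}). Lemma \ref{lem:maximin}, with $m^*$ minimizing $D_m$, proves (\ref{oracle}).

For (\ref{sharp}), put $R_m=\|f_m-f\|^2$ and let $m^*$ minimize $R_m$. The rectangle in (\ref{id}) has area $2|a'^2-a^2|$, and by (\ref{box}) it lies in $[-\delta,\delta]^2$. Thus
\[
\frac{K(a,a')}{2p_0^2}\ge(a'^2-a^2)_+-(1+\eta)(a^2-a'^2)_+\ge a'^2-(1+\eta)a^2 .
\]
Also $D_m\le6p_0^2R_m$. Taking $\kappa=\eta/3$ in (\ref{young}) yields
\[
\frac{\wh U_{m^*j}}{2p_0^2}\ge(1-\eta)(R_j-R_{m^*})-3\eta R_{m^*}-\frac{C\psi}{\eta p_0^2}.
\]
Lemma \ref{lem:maximin} and $1-\eta\ge1/2$ complete the proof. \qed

\subsection{Proof of Theorem \ref{thm:vfold}}

By Lemma \ref{lem:maximin}, it suffices to prove (\ref{key}). For (i), fix $v$ and condition on the data outside $\calI_v$. Apply Theorem \ref{thm:oracle} to the single batch $\calI_v$ at level $\alpha/V$. Then take a union bound and average (\ref{key}) over $v$.

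For (ii), let $\tau=V\log(nM/\alpha)/n$. We may assume $\tau\le1$. For signed measures define the antisymmetric bilinear form
\[
\omega(\mu,\mu')=\iint\sgn(y-x)\,\mu(dx)\,\mu'(dy).
\]
Let $G_m^{(v)}$ be the law of the loss of $\wh f_m^{(v)}$ at a fresh observation, and let $G_m=V^{-1}\sum_vG_m^{(v)}$. Write the empirical law of $L_{m1},\dots,L_{mn}$ as $G_m+\nu_m$, and let $F$ be the law of $|\eps|$. The pooled statistic equals
\begin{equation}\label{five}
\omega(G_m,G_j)+\omega(\nu_m-\nu_j,F)+\omega(\nu_m,G_j-F)-\omega(\nu_j,G_m-F)+\omega(\nu_m,\nu_j).
\end{equation}
The first term is at least $c\bar D_j-C\bar D_m$ by (\ref{drift}).

{\bf Step 1: Bounds within each fold.} With probability at least $1-\alpha$, for all $m,j$ and all intervals $J$,
\begin{equation}\label{fold}
|\nu_m(J)|\le C\{\sqrt{G_m(J)\tau}+\tau\},\qquad
|\omega(\nu_m-\nu_j,F)|\le C\Big\{\sqrt{(\bar D_m+\bar D_j)\tau}+\tau\Big\}.
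\end{equation}
It is enough to prove these bounds in each fold, given the other folds, and then to average using Jensen's inequality.

For the first bound, apply Bernstein's inequality to the $O(n^2)$ intervals whose endpoints are $i/n$-quantiles of the continuous law $G_m^{(v)}$. Any interval lies between two such intervals whose masses differ by at most $2/n$.

For the second, $\omega(\nu_m-\nu_j,F)$ is a centered average of the variables $2\{Q(L_{ji})-Q(L_{mi})\}$. Unimodality makes $Q$ concave, so $|Q(|\eps+a|)-Q(|\eps|)|\le Q(|a|)$. The conditional variance in fold $v$ is thus at most $C\{D(\wh f_m^{(v)})+D(\wh f_j^{(v)})\}$, and Bernstein's inequality applies again.

{\bf Step 2: The remaining terms.} The rest is deterministic given (\ref{fold}), so the dependence between folds plays no role. A symmetric unimodal density satisfies $\int|p(x-a)-p(x)|\,dx=2Q(|a|/2)$. Hence $G_j-F$ has total variation norm at most $2\bar D_j^{1/2}$. Applying (\ref{fold}) to half-lines gives $|\omega(\nu_m,G_j-F)|\le C(\bar D_j\tau)^{1/2}$. The fourth term of (\ref{five}) is treated in the same way.

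For the last term, bisect the line repeatedly into intervals of mass $2^{-k}$ under $(G_m+G_j)/2$. Stop at the level $k_0$ with $\tau\le2^{-k_0}<2\tau$. An interval $J$ of level $k\le k_0$ has $|\nu_m(J)|,|\nu_j(J)|\le C(2^{-k}\tau)^{1/2}$. The pairs $(x,y)$ that are first separated at level $k$ contribute
\[
\sum\{\nu_m(J_-)\nu_j(J_+)-\nu_m(J_+)\nu_j(J_-)\},
\]
where the sum runs over the $2^{k-1}$ sibling pairs $J_-<J_+$. This is at most $C\tau$ in absolute value. On each interval of level $k_0$, both $\nu_m$ and $\nu_j$ have total variation at most $C\tau$. So the pairs that are never separated contribute at most $C2^{k_0}\tau^2\le C\tau$. Thus $|\omega(\nu_m,\nu_j)|\le C\tau\log n$. Substituting in (\ref{five}) and using Young's inequality proves (\ref{key}). \qed

\subsection{Proof of Theorem \ref{thm:minimax}}

{\bf Upper bound.} Let $m^*$ minimize $D_m$, so that $A_{m^*}\le\sqrt r$. Work on the event of Lemma \ref{lem:dev}. By (\ref{drift}),
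\begin{equation}\label{S}
\wh S_{m^*j}\ge cA_j-C\sqrt r\quad\text{for all }j .
\end{equation}
Since $A_j\ge D_j$, Lemma \ref{lem:maximin} settles the case $b=1$.

For $b\ge2$, (\ref{drift}), (\ref{dev}) and Young's inequality give
\[
\wh U_{m^*j}\ge cD_j-Cr-C(\sqrt{A_j}+r^{1/4})/\sqrt{Nb}.
\]
The increasing function $\phi(x)=\sgn(x)\sqrt{|x|}$ satisfies $\phi(x-y)\ge\sqrt x-2\sqrt y$ for $x,y\ge0$. So (\ref{S}) gives $\phi(\wh S_{m^*j})\ge c\sqrt{A_j}-Cr^{1/4}$. For a large enough absolute $\lambda$, the terms in $\sqrt{A_j}$ have a nonnegative sum. Then $\wh W_{m^*j}\ge cD_j-C\Psi_b$, and Lemma \ref{lem:maximin} proves (i). Taking $b=n$ gives the upper bound $Cr$ for rules that use the full data.

\medskip
{\bf Lower bound.} From now on constants may depend on $p$. We write $\eta>0$ for a small constant that is chosen last, and $c,C$ do not depend on it. Note that $Q(t)\asymp\min(t,1)$. The proof has four steps.

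{\bf Step 1: A family of problems.} Let $X=(\zeta,\delta,\theta)$, where $\zeta$ is uniform on $\{-1,1\}^M$ and independent of $(\delta,\theta)\in(0,\infty)\times\mR$. The candidates are $f_j(X)=\zeta_j\delta$. Under hypothesis $m$, the regression function is $f(X)=\zeta_m\theta$. Then
\begin{equation}\label{errs}
D_m=\E Q(|\delta-\theta|)^2,\qquad D_j\ge\tfrac12\E Q(|\delta+\theta|)^2\quad(j\ne m).
\end{equation}

Put $T=|Y|$ and $\xi_j=\zeta_j\sgn Y$. The loss of model $j$ is $|T-\xi_j\delta|$, which is an endpoint of
\[
J=[\,|T-\delta|,\ T+\delta\,].
\]
Let $\Pi$ record the order of the endpoints of $J_1,\dots,J_n$ within each batch. An ordinal rule depends on the data only through $\Pi$ and the signs $(\xi_{ji})$.

Under hypothesis $m$, $\zeta_mY=\theta+\zeta_m\eps$, where $\zeta_m\eps$ has density $p$ and is independent of $X$. Hence, given $(\delta,\theta)$, the variable $T$ has density $p(t-\theta)+p(t+\theta)$ on $t>0$. In particular, the law of $\Pi$ does not depend on $m$. The signs $\sgn Y$ and $\xi_j$, $j\ne m$, are independent and fair, and they are independent of $(\delta,\theta,T,\xi_m)$. Finally,
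\[
\beta:=\E(\xi_m\mid\delta,\theta,T)=\frac{p(T-\theta)-p(T+\theta)}{p(T-\theta)+p(T+\theta)}.
\]
Since $\log p$ is even and has two bounded derivatives,
\begin{equation}\label{beta}
|\beta|\le\tfrac12|\log p(T-\theta)-\log p(T+\theta)|\le C|\theta|\min(1,T).
\end{equation}

{\bf Step 2: Reduction to one observation.} Let $P_m$ be the law of $(\Pi,\xi)$ under hypothesis $m$. Let $P_0$ give $\Pi$ the same law, with all signs fair and independent of it. Let $\calG$ be generated by $\Pi$ and all observations except the first, and put $I=\E\{\E(\beta_1\mid\calG)^2\}$.

A sign with mean $x$ has Kullback--Leibler divergence at most $x^2$ from a fair sign. The chain rule, Jensen's inequality and the symmetry among observations give
\[
\mathrm{KL}(P_m\|P_0)\le\sum_{i=1}^n\E\big\{\E(\xi_{mi}\mid\Pi,\xi_{m1},\dots,\xi_{m,i-1})^2\big\}\le nI .
\]
For any rule, some $m$ has $P_0(\wh m=m)\le1/M$. If also $P_m(\wh m=m)\ge3/4$, then $\mathrm{KL}(P_m\|P_0)$ is at least the divergence of Bernoulli$(3/4)$ from Bernoulli$(1/M)$. That divergence exceeds $\log(4M)/20$ for all $M\ge2$. Consequently,
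\begin{equation}\label{fano}
I\le\frac1{20N}\ \text{ and }\ D_m\le\rho\quad\Longrightarrow\quad\calR_b(\rho)\ge\tfrac12\E Q(|\delta+\theta|)^2 .
\end{equation}
For rules that use the full data, replace $\Pi$ by $(\delta_i,\theta_i,T_i,\sgn Y_i)_{i\le n}$. The same argument then applies with $I=\E\beta^2$.

{\bf Step 3: The rates $r$ and $\sqrt r$.} Take $\delta=\theta=\eta/\sqrt N$. Then $D_m=0$ and $\E\beta^2\le C\eta^2/N$, which gives a lower bound of order $1/N$ for all rules. Letting every candidate equal $f+a$, with $Q(a)^2=\rho$, gives the lower bound $\rho$. Together these give the order $r$.

Now let $b=1$. Then $\Pi$ is trivial, so $I=(\E\beta)^2=[\E\{\sgn(\theta)Q(|\theta|)\}]^2$. Put $\pi=\eta\sqrt r$, and define $a>0$ by $(1-\pi)Q(a)=\pi Q(1)$. With probability $\pi$, let $\delta=\theta=1$. Otherwise let $\delta=a$, and choose $\theta$ as follows.
\begin{itemize}
\item If $\rho\ge1/N$, let $\theta=-a$. Then $I=0$ and $D_m\le Q(2a)^2\le C\eta^2\rho$.
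\item If $\rho<1/N$, let $\theta=a$. Then $D_m=0$ and $I\le4\pi^2\le8\eta^2/N$.
\end{itemize}
In both cases (\ref{fano}) gives $\calR_1(\rho)\ge\pi Q(2)^2/2$, which is of order $\sqrt r$.

{\bf Step 4: Batches of size $b\ge2$.} Let $\gamma=r^{1/4}/\sqrt{Nb}$. By Step 3, we may assume that $\gamma\ge r$. Define
\[
u=\gamma\sqrt N,\qquad s=\eta\sqrt r,\qquad\pi=\frac\eta{N\gamma}.
\]
Using $1/N\le r\le\gamma$, we obtain
\begin{equation}\label{par}
\pi u^2=\eta\gamma,\qquad\pi^2u^2=\frac{\eta^2}N,\qquad\frac{bu^2}s=\frac1\eta,\qquad
\Big(\frac s{\eta u}\Big)^2=(bu)^2=\frac r{N\gamma^2}\le\frac1{N\gamma}\le1 .
\end{equation}

With probability $\pi$ an observation is \emph{long}, and $\delta=\theta=u$. Otherwise it is \emph{short}. In that case $\delta$ has the Pareto law $\P(\delta>t)=(s/t)^3$, $t\ge s$, and $\theta=\delta/\sqrt{Nr}\le\delta$. The Pareto law has second moment $3s^2$. By (\ref{errs}),
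\[
D_m\le C\eta^2(\sqrt r-N^{-1/2})^2\le\rho,\qquad\tfrac12\E Q(|\delta+\theta|)^2\ge c\pi u^2=c\eta\gamma .
\]
By (\ref{fano}), it remains to show that $I\le C\eta/N$.

Drop the index of the first observation, and let $l$ range over the other members of its batch. Say that $J$ \emph{hits} $J_l$ if $J$ contains an endpoint of $J_l$. Let $E$ be the event that the first observation is long, $T>u$, $J$ hits at most one $J_l$, and $J$ hits no $J_l$ with $\delta_l>u/4$. We split $\beta$ into three parts. Jensen's inequality and (\ref{beta}) give
\begin{equation}\label{split}
I\le3\E(\beta^2;\text{short})+3\E(\beta^2;\text{long},E^c)+Cu^2\,\E\{\P(E\mid\calG)^2\}.
\end{equation}
The first term is at most $Cs^2/(Nr)=C\eta^2/N$.

For the second term, a long interval has length at most $2u$. Given $(\delta_l,\theta_l)$, the endpoints of $J_l$ have densities bounded by $C$. So a given long $J$ hits $J_l$ with conditional probability at most $Cu$, independently over $l$. The probability that it hits two intervals, or one with $\delta_l>u/4$, is therefore at most
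\[
C(bu)^2+Cbu\{\pi+(4s/u)^3\}\le\frac C{N\gamma},
\]
by (\ref{par}). For a long observation, (\ref{beta}) gives $\beta^2\le Cu^2$ always, and $\beta^2\le Cu^4\le Cu^2/(N\gamma)$ when $T\le u$. Hence the second term in (\ref{split}) is at most $C\pi u^2/(N\gamma)=C\eta/N$.

For the third term, condition on the other observations. The endpoints of the $J_l$ cut $(0,\infty)$ into cells. All that $\calG$ reveals in addition is the outcome $o$, the pair of cells containing the two endpoints of $J$. By Bayes' rule,
\begin{equation}\label{bayes}
\P(E\mid o)\le\frac{\pi\,\P(E,o\mid\text{long})}{(1-\pi)\,\P(o\mid\text{short})}.
\end{equation}
Since $\log p$ is Lipschitz, the conditional density of $T$ at $t$ is within a constant factor of $p(x)$ whenever $|\theta|\le1$ and $|t-x|\le1$. Two kinds of outcome are possible on $E$.

(a) $J$ hits no interval, so both endpoints lie in one cell. A value $T>u$ that produces $o$ for a long observation also produces $o$ for a short one with $\delta\le u$. Since $\P(\delta\le u\mid\text{short})\ge1-\eta^3$, inequality (\ref{bayes}) gives $\P(E\mid o)\le C\pi$.

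(b) $J$ hits exactly one interval $J_l$, and $s\le\delta_l\le u/4$. Write the two cells as $(x_0,x_1)$ and $(x_2,x_3)$. Here $x_1\le x_2$ are endpoints of $J_l$, possibly the same one, so $w=x_2-x_1\le2\delta_l$. The centers $t$ with $t-\delta\in(x_0,x_1)$ and $t+\delta\in(x_2,x_3)$ form an interval of length
\[
\ell(\delta)=\min\{x_1-x_0,\ x_3-x_2,\ 2\delta-w,\ x_3-x_0-2\delta\}_+ .
\]
For $w\le\delta\le u$, a term-by-term comparison gives $\ell(\delta)\ge\ell(u)\,\delta/(2u)$. All these centers lie within $u\le1$ of $x_1$. The range $2\delta_l\le\delta\le4\delta_l$ lies in $[w,u]$ and has Pareto probability $7(s/\delta_l)^3/64$. Therefore
\[
\P(E,o\mid\text{long})\le Cp(x_1)\ell(u),\qquad
\P(o\mid\text{short})\ge c\,p(x_1)\ell(u)\,\frac{\delta_l}u\Big(\frac s{\delta_l}\Big)^3 .
\]
Now (\ref{bayes}) gives $\P(E\mid o)\le C\pi u\,\delta_l^2/s^3$.

Given the other observations, the probability that $E$ occurs and $J$ hits a specified $J_l$ is at most $C\pi u$. Indeed, $T$ must then be within $u$ of an endpoint of $J_l$. Combining (a) and (b),
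\[
\E\{\P(E\mid\calG)^2\}=\E\{1_E\,\P(E\mid\calG)\}
\le C\pi^2+Cb\,\pi^2u^2\,\frac{\E(\delta_l^2;\text{short})}{s^3}
\le C\pi^2\Big(1+\frac{bu^2}s\Big).
\]
By (\ref{par}), the third term in (\ref{split}) is at most $C\eta/N$. Thus $I\le C\eta/N$, and a small $\eta$ gives $\calR_b(\rho)\ge c\eta\gamma$. Together with Step 3, this proves (ii). \qed

\subsection{Proof of Theorem \ref{thm:class}}

Fix $g_0\in\calF$ with $D(g_0)\le\inf_\calF D+1/n$. The sets
\[
H_g=\big\{(x,y):\sgn\{y-g(x)\}\ne\sgn\{y-g_0(x)\}\big\},\qquad g\in\calF,
\]
have growth function at most $\Gamma$. For $nt\ge8$, the probability that some $H_g$ of measure greater than $t$ contains no training point is at most $2\Gamma(2n)2^{-nt/2}$ \citep{behw}. Let $g$ be the retained function with the same sign vector as $g_0$. Then $\P(H_g)\le C\log\{\Gamma(2n)/\alpha\}/n$ with probability at least $1-\alpha$.

Given $X$, put $a=g_0(X)-f(X)$ and $a'=g(X)-f(X)$. Suppose that $|a'|>|a|$, and by symmetry that $a'>0$. The two signs differ whenever $|a|\le\eps<a'$. This event has probability at least $\{Q(|a'|)-Q(|a|)\}/2$. Since $Q\le1$, it follows that $D(g)\le D(g_0)+4\P(H_g)$.

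Now condition on the training sample and apply Theorem \ref{thm:oracle} to the at most $\Gamma(n)$ retained functions. If only one is retained, the bound on $D(g)$ already proves the claim. \qed

\end{document}
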